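# MINIMAX RATES FOR NONPARAMETRIC ESTIMATION OF A SMALL CHANGE IN NONSTATIONARY SEQUENCES

Claude

*Autonomous unpublished manuscript*

Suppose that the marginal law of a sequence $X_1,\dots,X_n$ changes at an unknown time, by an amount $b$ measured through a family of functions with bracketing number $J$. The sequence need not be stationary or mixing, and averages of $k$ consecutive terms have variance $O(k^{-\rho})$. For $\rho<1$, Ben Hariz, Wylie and Zhang located the change to within $(J^2/b^2)^{1/\rho}$ observations. We show that their estimators achieve $(J/b^2)^{1/\rho}$, and that this is minimax when the brackets are unknown. When the brackets are known, a weighted median of bisection estimators achieves the minimax order $b^{-2/\rho}$, which is free of $J$. For the Kolmogorov–Smirnov distance this order is attained in every fixed dimension, without tuning or knowledge of the marginals. On the real line, uniformly consistent estimation is possible if and only if $b^3n^\rho\to\infty$.

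## 1. Introduction

A nonparametric change-point estimator has to examine many features of the data, because it does not know which of them has changed. Under strong dependence, any one feature may suggest a wrong location. This paper determines how much accuracy the search over features costs when the dependence is restricted only through second moments.

For independent data, Carlstein [4] and Dümbgen [5] studied estimators that maximize a seminorm of the difference between two empirical measures. Madrid Padilla, Yu, Wang and Rinaldo [9] located changes of Kolmogorov–Smirnov (KS) size $b$ to within $b^{-2}\ln n$ observations and proved a lower bound of order $b^{-2}$. Sharp results for changes in the mean are given in [13].

For dependent data, Betken [3] analyzed a Wilcoxon estimator of a level shift in subordinated Gaussian sequences. Luo et al. [8] obtained the order $b^{-2}$ for changes in moments, under sub-Gaussian tails and exponential mixing. The work closest to ours is that of Ben Hariz, Wylie and Zhang [1], who assume only that correlations decay like $k^{-\rho}$. For $\rho<1$, their Theorem 2 bounds the error of the seminorm estimators, counted in observations, by

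$$O_p\big([\,b^{-2}N_{[\,]}(b\varepsilon_n)^2\,]^{1/\rho}\big),\tag{1.1}$$

where $N_{[\,]}$ is the bracketing number and $\varepsilon_n\to0$. Nie et al. [12] extended this approach to changes near the ends of the sample. For a fixed change, [1] also gives an error $O_p(1)$, whose order cannot be improved. For a shrinking change, we know of no improvement of (1.1) in this generality, and of no matching lower bound.

We improve (1.1) in two steps. First, we remove the square on the bracketing number, and the sequence $\varepsilon_n$, for the same estimators. Second, we construct an estimator whose rate contains no bracketing number. We then prove lower bounds that match the error probabilities up to constants. For the KS distance on the line, (1.1) gives at best $b^{-4/\rho}$ for continuous marginals. We show that the worst-case error of the KS estimator is of order $b^{-3/\rho}$, while the minimax error is of order $b^{-2/\rho}$.

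## 2. Main results

Let $X_1,\dots,X_n$, $n\ge8$, take values in a measurable space $E$, with

$$\mathscr L(X_i)=\begin{cases}P,&i\le\tau,\\ Q,&i>\tau,\end{cases}\qquad \kappa\le\theta=\tau/n\le1-\kappa,\tag{2.1}$$

where $\tau$ is an integer and $\kappa\in(0,1/2]$ is fixed. The quantities $P$, $Q$ and $\theta$ may depend on $n$. We state errors for $\tau$; division by $n$ gives the rates for $\theta$.

Put $\Delta=P-Q$. An interval $I\subset(0,n]$ is identified with the set of integers it contains, and

$$M_I=\frac1{|I|}\sum_{i\in I}\delta_{X_i},\qquad Z_I=M_I-\mathbb EM_I.$$

We write $M$ and $Z$ when $I=(0,n]$. For a family $\mathcal F$ of real functions, let $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu(f)|$. All suprema are assumed measurable.

**Assumption 1.** There are $\sigma>0$ and $0<\rho\le1$ such that each $f\in\mathcal F$ satisfies

$$\mathbb E\,Z_I(f)^2\le\sigma^2|I|^{-\rho}\quad\text{for all nonempty intervals }I.\tag{2.2}$$

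This is the variance condition of [1, Remark 2]. Suppose that the variances of the $f(X_i)$ are uniformly bounded and that

$$|\operatorname{corr}(f(X_i),f(X_{i+k}))|\le Ck^{-\rho_0},\tag{2.3}$$

as in [1, Assumption 1]. Then (2.2) holds with $\rho=\rho_0$ if $\rho_0<1$, with any $\rho<1$ if $\rho_0=1$, and with $\rho=1$ if $\rho_0>1$.

The size of $\mathcal F$ is described by two numbers $\varepsilon\ge0$ and $\Gamma\ge1$.

**Assumption 2.** There is a measurable map $G$ from $E$ into a Euclidean space such that $\mathbb E\|Z_I(G)\|^2\le\Gamma\sigma^2|I|^{-\rho}$ for all $I$. Moreover, for every $f\in\mathcal F$ there are vectors $a,a'$ of norm at most one with

$$\langle a,G\rangle\le f\le\langle a',G\rangle,\qquad (P+Q)(\langle a'-a,G\rangle)\le\varepsilon .$$

**Example 1.** As in [1], let $N_{[\,]}(\varepsilon)$ be the least number of brackets $[l,u]$ with $\|u-l\|_X<\varepsilon$ that cover $\mathcal F$, where $\|\cdot\|_X$ is a norm with $(P+Q)(|g|)\le\|g\|_X$. If the endpoints satisfy (2.2), we take them as the coordinates of $G$ and obtain $\Gamma=2N_{[\,]}(\varepsilon)$. Up to the value of $\sigma$, this is the setting of the proof in [1], which applies its moment bound to the bracketing functions in (4.18) and (4.33).

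**Example 2.** Let $\mathcal F$ consist of the indicators of the orthants $\{x\le y\}$, $y\in\mathbb R^d$, so that $\|\cdot\|_{\mathcal F}$ is the KS norm. Its bracketing number can be of order $\varepsilon^{-d}$. Lemma 3 below shows that Assumption 1 implies Assumption 2, for $0<\varepsilon\le1$, with

$$\Gamma\le C\varepsilon^{-1}\ln^{3(d-1)}(e/\varepsilon).\tag{2.4}$$

From now on, constants $C$ depend only on $\kappa$, $\rho$, $d$ and the parameter $\gamma$ below. In $O_p$ statements, $\sigma$ is fixed and $b$ is bounded.

We begin with the estimators of [1]. For $0\le\gamma<1$ and a possibly random seminorm $N$, they are

$$\hat\tau=\min\arg\max_{1\le k<n}N(D_k),\qquad D_k=\Big[\frac kn\Big(1-\frac kn\Big)\Big]^{1-\gamma}\big(M_{(0,k]}-M_{(k,n]}\big).$$

Set $e_n=n^{-\rho}(1+\mathbb 1_{\gamma=1-\rho/2}\ln n)+n^{2\gamma-2}$.

**Theorem 1.** *Let $\rho<1$, $b>0$ and $N\le\|\cdot\|_{\mathcal F}$. Suppose that Assumption 2 holds with $\varepsilon=c_0b$, where $c_0=(1-\gamma)\kappa^2/16$. Then, for all $m\ge1$,*

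$$\mathbb P(|\hat\tau-\tau|\ge m)\le\frac{C\sigma^2\Gamma}{b^2}(m^{-\rho}+e_n)+\mathbb P(N(\Delta)<b).$$

*In particular, if $\Gamma e_n/b^2\to0$ and $\mathbb P(N(\Delta)<b)\to0$, then $\hat\tau-\tau=O_p((\Gamma/b^2)^{1/\rho})$.*

In Example 1, this replaces $N_{[\,]}(b\varepsilon_n)^2$ by $N_{[\,]}(c_0b)$ in both the hypothesis and the conclusion of [1, Theorem 2].

We now construct an estimator that avoids the factor $\Gamma$ in the rate. Let $T=M_{(0,n/2]}-M_{(n/2,n]}$. Given a function $f$, call an interval $B$ *early* if

$$T(f)\,[M_B(f)-M(f)]>0 .$$

Start from $[a,a+4\ell]=[0,n]$. As long as $\ell\ge1$, examine $B=(a+\ell,a+2\ell]$ and $B'=(a+2\ell,a+3\ell]$, and replace the current interval by

- $[a,a+2\ell]$ if $B$ is not early;
- $[a+\ell,a+3\ell]$ if $B$ is early and $B'$ is not;
- $[a+2\ell,a+4\ell]$ if both are early.

Each step halves $\ell$. The left endpoint of the final interval is the *vote* $V(f)$. For a list $f_1,\dots,f_J$, put $p=4+2\ln J$ and take the weighted median

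$$\tilde\tau=\min\Big\{x\in[0,n]:\sum_{j:V(f_j)\le x}|T(f_j)|^p\ge\frac12\sum_{j=1}^J|T(f_j)|^p\Big\}.\tag{2.5}$$

**Theorem 2.** *Suppose that $f_1,\dots,f_J$ satisfy (2.2) and that $\max_j|\Delta(f_j)|\ge b>0$. Then, for all $m\ge4$,*

$$\mathbb P(|\tilde\tau-\tau|\ge m)\le\frac{C\sigma^2}{b^2}\big(m^{-\rho}+Jn^{-\rho}\big).\tag{2.6}$$

For an infinite family, let $\mathcal F_\varepsilon$ contain one member of $\mathcal F$ from each bracket of a minimal $\varepsilon$-cover for $\|\cdot\|_X$. This list is available whenever the norm is known, for instance when it is a multiple of the supremum norm.

**Corollary 1.** *Suppose that Assumption 1 holds.*

(i) *If $\|\Delta\|_{\mathcal F}\ge b$, the estimator based on $\mathcal F_{b/2}$ satisfies (2.6) with $J=N_{[\,]}(b/2)$. Hence*

$$\tilde\tau-\tau=O_p(b^{-2/\rho})\quad\text{whenever}\quad N_{[\,]}(b/2)\,b^{-2}n^{-\rho}\to0 .$$

*This applies in particular under the hypotheses of [1, Theorem 2].*

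(ii) *Let $b=\|\Delta\|_{\mathcal F}>0$, and suppose that Assumption 2 holds with $\varepsilon=\kappa b/8$. Let $\hat\varepsilon$ be the largest integer power of two not exceeding $\|T\|_{\mathcal F}/4$. The estimator based on $\mathcal F_{\hat\varepsilon}$ satisfies (2.6) with $J$ replaced by $\Gamma+N_{[\,]}(\kappa b/16)$.*

Part (i) needs no dependence condition on the brackets, and part (ii) needs no knowledge of $b$. Here and below, an estimator whose list is undefined is set to zero.

For the KS norm, the list can be built entirely from the data. A *threshold function* on $\mathbb R$ is $0$, $1$, or $\mathbb 1_{x<q}+c\mathbb 1_{x=q}$ with $q\in\mathbb R$ and $c\in[0,1]$. For a probability measure $\mu$ on $\mathbb R$ and $0<u<1$, let $\phi_u^\mu$ be the threshold function with $q=\inf\{x:\mu(-\infty,x]\ge u\}$ and with the largest $c$ such that $\mu(\phi^\mu_u)=u$. Set $\phi_u^\mu=0$ for $u\le0$ and $\phi_u^\mu=1$ for $u\ge1$.

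In Example 2, let $M^1,\dots,M^d$ be the marginals of $M$, and let $K$ be the least power of two with $K\ge12d/\|T\|_{\mathcal F}$. We use (2.5) with the list

$$\hat\phi_u(x)=\prod_{k=1}^d\phi^{M^k}_{u_k}(x_k),\qquad u\in\{1/K,2/K,\dots,1\}^d.\tag{2.7}$$

**Theorem 3.** *Let $P,Q$ be arbitrary laws on $\mathbb R^d$ at KS distance $b>0$, and suppose that the orthant indicators satisfy Assumption 1. For all $m\ge4$, the estimator based on (2.7) satisfies*

$$\mathbb P(|\tilde\tau-\tau|\ge m)\le C\sigma^2\Big(\frac1{b^2m^\rho}+\frac{\ln^{3(d-1)}(e/b)}{b^3n^\rho}\Big).$$

Thus the error is $O_p(b^{-2/\rho})$ as soon as $b^3n^\rho/\ln^{3(d-1)}(e/b)\to\infty$. With bracketing numbers of order $\varepsilon^{-d}$, the result of [1] requires $b^{2d+2}n^\rho\to\infty$ and gives at best $b^{-(2d+2)/\rho}$.

We turn to optimality. Take $\sigma=1$ and $\kappa=1/4$. Let $\mathcal P(\mathcal F,b)$ be the set of joint laws satisfying (2.1), Assumption 1 and $\|\Delta\|_{\mathcal F}\ge b$. For a set $\mathcal P$ of such laws, put

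$$R_m(\mathcal P)=\inf_{\check\tau}\sup_{\mathbb P\in\mathcal P}\mathbb P(|\check\tau-\tau|\ge m),$$

where the infimum is over all estimators.

**Theorem 4.** *Let $0<b\le1/16$, and let $m$ be an integer with $4\le m\le n/8$.*

(a) *If $\mathcal F$ consists of the coordinate maps on $\{0,1\}^J$, then*
$$R_m(\mathcal P(\mathcal F,b))\asymp\min\{1,\;b^{-2}(m^{-\rho}+Jn^{-\rho})\}.$$

(b) *If $\mathcal F$ is the family of Example 2 with $d=1$, then*
$$R_m(\mathcal P(\mathcal F,b))\asymp\min\{1,\;b^{-2}m^{-\rho}+b^{-3}n^{-\rho}\}.$$
*The lower bound holds for every $d$.*

(c) *Let $\rho<1$, $0<c\le1/256$ and $J\ge12/c$, and let $\mathcal F$ consist of the coordinate maps on $[0,1]^{\mathbb N}$. Let $\mathcal P_J$ contain those laws in $\mathcal P(\mathcal F,b)$ for which $\mathcal F$ is covered by at most $J$ brackets $[l,u]$ with $(P+Q)(u-l)\le cb$ and with endpoints satisfying (2.2). Then*
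$$R_m(\mathcal P_J)\asymp\min\{1,\;Jb^{-2}m^{-\rho}\}.$$

*The implied constants depend only on $\rho$ and, in (c), on $c$.*

In (c), the brackets may vary with the law and are not given to the statistician. The factor $\Gamma$ in Theorem 1 is then unavoidable for every estimator. For the KS norm it is avoidable by Theorem 3, but the classical estimator does incur it.

**Theorem 5.** *Let $\rho<1$ and $\gamma<1-\rho/2$, and let $N=\|\cdot\|_{\mathcal F}$ be the KS norm on $\mathbb R$. If $b\to0$ and $b^3n^\rho\to\infty$, there are a constant $c>0$ and a sequence of laws in $\mathcal P(\mathcal F,b)$ such that*

$$\liminf_{n\to\infty}\mathbb P(|\hat\tau-\tau|\ge cb^{-3/\rho})\ge1/4 .$$

**Remark 1.** The laws used for Theorems 4 and 5 also satisfy (2.3) with $\rho_0=\rho$ and $C=16$. The lower bounds therefore hold under the correlation assumption of [1] as well.

**Remark 2.** For $d\ge2$, a logarithmic gap remains in the signal condition. For $\rho_0>1$ in (2.3), Theorems 2 and 3 give the error $O_p(b^{-2})$, without the logarithmic loss of [1, Remark 1]. We do not claim that their signal conditions are necessary in that smaller model.

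We close this section with an informal explanation. A function that sees the change is misled at scale $m$ with probability at most of order $b^{-2}m^{-\rho}$. A supremum can follow any one misleading function, which multiplies this probability by $J$. A median fails only if half of the weight is misled, and Markov's inequality bounds that event without a factor $J$. The difficulty is that the weights come from the same data as the votes, and under (2.2) sample splitting does not create independence. A power $p$ of order $\ln J$ is large enough to suppress the functions that miss the change. It is also small enough for most of the weight to remain comparable to deterministic weights.

## 3. Proofs

We first prove three lemmas and a proposition on weighted medians. Several ingredients have earlier sources.

- The maximal inequality in Lemma 1 is a vector form of one due to Móricz [11].
- The comparison of $D_k$ with a multiple of $D_\tau$ follows [1, Section 4.2].
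- Bisection searches for change-points appear in [7], and learning a direction before locating the change appears in [14].
- The weights in (2.5) are a form of the exponential mechanism [10]. The use of a stable selection rule to permit reuse of data comes from [6].
- Lemma 3 adapts the range tree [2].

Put $H=\mathbb EM=\theta P+(1-\theta)Q$ and $\eta=\min(\theta,1-\theta)$, so that $P+Q\le H/\eta\le H/\kappa$. With $n_1=\lfloor n/2\rfloor$, we have

$$\mathbb ET=\lambda\Delta,\qquad\lambda=\min\Big(\frac\tau{n_1},\frac{n-\tau}{n-n_1}\Big),\qquad\kappa\le\lambda\le\min(1,3\eta).\tag{3.1}$$

**Lemma 1.** *Under Assumption 2, put $Y_I=\|Z_I(G)\|$. Then $\|Z_I\|_{\mathcal F}\le Y_I+\varepsilon$. Consequently, for $\varepsilon>0$,*

$$\mathbb P(\|Z_I\|_{\mathcal F}>2\varepsilon)\le\Gamma\sigma^2\varepsilon^{-2}|I|^{-\rho}.\tag{3.2}$$

*If $\rho<1$, then for integers $a,h\ge0$,*

$$\mathbb E\max_{2^h\le k<2^{h+1}}Y^2_{(a,a+k]}\le C\Gamma\sigma^22^{-h\rho},\tag{3.3}$$

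*and likewise for $(a-k,a]$. Only intervals contained in $(0,n]$ are included.*

*Proof.* Let $[l,u]$ be the bracket of $f$. Then

$$Z_I(f)\le Z_I(u)+\mathbb EM_I(u-l)\le Y_I+\varepsilon .$$

The lower bound is symmetric, and (3.2) follows from Markov's inequality.

Each interval in (3.3) is a disjoint union of blocks $(a+(i-1)2^j,a+i2^j]$, with $0\le j\le h$, $1\le i\le2^{h+1-j}$ and at most one block for each $j$. For each $j$, bound the squared maximum over blocks by the sum of squares. The $L^2$ norm of $\max_kkY_{(a,a+k]}$ is then at most

$$\sum_{j=0}^h\big(2^{h+1-j}\,\Gamma\sigma^22^{j(2-\rho)}\big)^{1/2}\le C\Gamma^{1/2}\sigma2^{h(1-\rho/2)} .$$

Dividing by $2^h$ proves (3.3). □

To cover (2.7), we allow random functions. We say that a random function $\hat f$ *tracks* a deterministic function $f$ with constant $\sigma_1$ if

$$\mathbb P\big(|M_I(\hat f)-\mathbb EM_I(f)|\ge x\big)\le\sigma_1^2x^{-2}|I|^{-\rho}\quad\text{for all }I\text{ and }x>0.\tag{3.4}$$

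A function satisfying (2.2) tracks itself with constant $\sigma$.

**Lemma 2.** *If (3.4) holds and $\Delta(f)\ne0$, then for $m\ge4$,*

$$\mathbb P(|V(\hat f)-\tau|\ge m)\le C\sigma_1^2\Delta(f)^{-2}m^{-\rho}.$$

*Proof.* We may assume $m\le n$. Form a deterministic collection $\mathcal I$ of intervals as follows. It contains $(0,n]$ and its two halves. For every $\ell=n2^{-j}\ge m/4$ with $j\ge2$, it also contains the blocks $((i-1)\ell,i\ell]\subset(0,n]$ whose endpoints lie in $[\tau-3\ell,\tau+3\ell]$. There are at most six such blocks for each $\ell$, and each contains at least $\ell/2$ integers.

Put $t=\lambda|\Delta(f)|$. By (3.4) and a geometric sum, outside an event of probability at most $C\sigma_1^2t^{-2}m^{-\rho}$,

$$|M_I(\hat f)-\mathbb EM_I(f)|<t/6\quad\text{for all }I\in\mathcal I.$$

Suppose that these inequalities hold. Then $T(\hat f)$ has the sign of $\Delta(f)$. The measure $\mathbb E(M_B-M)$ equals $(1-\theta)\Delta$ if $B\subset(0,\tau]$, and $-\theta\Delta$ if $B\subset(\tau,n]$. Since $\eta|\Delta(f)|\ge t/3$, a block $B\in\mathcal I$ is early in the first case and not early in the second. Hence $\tau$ lies to the right of the left endpoint of any early block in $\mathcal I$, and to the left of the right endpoint of any other block in $\mathcal I$.

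During the search, $a$ is always a multiple of $\ell$. If $\tau\in[a,a+4\ell]$ and $\ell\ge m/4$, both examined blocks belong to $\mathcal I$. The preceding observation shows that the retained interval contains $\tau$ in each of the three cases. After these steps, the current interval has length less than $m$ and contains both $\tau$ and $V(\hat f)$. Finally, $t\ge\kappa|\Delta(f)|$. □

**Proposition 1.** *Suppose that $\hat f_j$ tracks $f_j$ with constant $\sigma_1$ for $1\le j\le J$, and let $b=\max_j|\Delta(f_j)|>0$. For $0<\beta\le1/16$, put*

$$\Omega_\beta=\Big\{\max_j|T(\hat f_j)-\lambda\Delta(f_j)|\le\beta\lambda b\Big\}.$$

*For $m\ge4$, the estimator (2.5) based on $\hat f_1,\dots,\hat f_J$ satisfies*

$$\mathbb P(|\tilde\tau-\tau|\ge m,\ \Omega_\beta)\le C\sigma_1^2b^{-2}\big(m^{-\rho}+p^2e^{2p\beta}n^{-\rho}\big).$$

*Proof.* Write $T_j=T(\hat f_j)$, $t_j=\lambda\Delta(f_j)$ and $t=\lambda b$. Define the deterministic quantities

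$$S=\{j:|t_j|\ge t/2\},\qquad W=\sum_{j\in S}|t_j|^p\ge t^p,$$

and the events

$$B_j=\{|V(\hat f_j)-\tau|\ge m\},\qquad F_j=\{|T_j-t_j|>t/(4p)\}.$$

For $j\in S$, Lemma 2 gives $\mathbb P(B_j)\le C\sigma_1^2b^{-2}m^{-\rho}$. Applying (3.4) to the two halves of the sample gives $\mathbb P(F_j)\le Cp^2\sigma_1^2b^{-2}n^{-\rho}$. Therefore

$$Y=\sum_{j\in S}\frac{|t_j|^p}{W}\big(2\,\mathbb 1_{B_j}+e^{2p\beta}\mathbb 1_{F_j}\big)$$

has expectation at most $C\sigma_1^2b^{-2}(m^{-\rho}+p^2e^{2p\beta}n^{-\rho})$. By Markov's inequality, it suffices to show that $|\tilde\tau-\tau|<m$ on $\Omega_\beta\cap\{Y\le1/8\}$.

On $\Omega_\beta$ we have three bounds.

1. If $j\notin S$, then $|T_j|\le9t/16$. Since $p=4+2\ln J$, it follows that $\sum_{j\notin S}|T_j|^p\le J(9/16)^pW\le W/8$.
2. If $j\in S$, then $|T_j|^p\le(1+2\beta)^p|t_j|^p\le e^{2p\beta}|t_j|^p$.
3. If $j\in S$ and $F_j$ fails, then $|T_j/t_j-1|\le1/(2p)$, so $|t_j|^p/2\le|T_j|^p\le2|t_j|^p$.

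When also $Y\le1/8$, these give

$$\sum_j|T_j|^p\mathbb 1_{B_j}\le\frac W8+WY\le\frac W4,\qquad\sum_j|T_j|^p\mathbb 1_{B_j^c}\ge\frac W2(1-Y)\ge\frac{7W}{16}.$$

The votes in $(\tau-m,\tau+m)$ thus carry more than half of the weight, and the weighted median lies in that interval. □

We shall use two facts about threshold functions. First, they are totally ordered pointwise. Thus, for threshold functions $\phi,\phi'$ and any probability measure $\mu$,

$$\mu(|\phi-\phi'|)=|\mu(\phi)-\mu(\phi')|,\qquad \mu(\phi)<\mu(\phi')\ \Rightarrow\ \phi\le\phi'.\tag{3.5}$$

Second, a product $g(x)=\prod_k\phi_k(x_k)$ of threshold functions is a convex combination of pointwise limits of orthant indicators. In Example 2 we therefore have $|\nu(g)|\le\|\nu\|_{\mathcal F}$, and Assumption 1 implies that $g$ satisfies (2.2).

**Lemma 3.** *In Example 2, Assumption 1 implies Assumption 2 with the bound (2.4).*

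*Proof.* Let $L$ be the least nonnegative integer with $2^{1-L}(L+2)^{d-1}\le\kappa\varepsilon$, and put $A=(L+2)^{d-1}$. Then $2^L\le4A/(\kappa\varepsilon)$ and $1\le L\le C\ln(e/\varepsilon)$.

We build a tree of nonnegative functions. Its root, at depth zero, is the constant $1$. Let $\psi$ be a node at depth $k-1<d$, with mass $H(\psi)=2^{-j}$ for some $0\le j\le L$. Put $h=2^{j-L}$ and $\phi_u=\phi_u^\mu$, where $\mu$ is the $k$th marginal of the probability measure $2^j\psi H$.

- If $k<d$, the children of $\psi$ are $\psi(x)(\phi_t-\phi_s)(x_k)$, for all dyadic intervals $(s,t]\subset(0,1]$ of length at least $h$. Their masses $2^{-j}(t-s)$ are powers of two and are at least $2^{-L}$.
- If $k=d$, the children are $\psi(x)\phi_u(x_d)$ for $u=h,2h,\dots,1$. There are $2^LH(\psi)$ of them.

The total mass at depth $k<d$ is at most $(L+1)^k\le A$. Hence every depth, including $d$, has at most $2^LA$ nodes. Every node is a signed sum of at most $2^d$ products of threshold functions, so it satisfies (2.2) with $2^d\sigma$ in place of $\sigma$.

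Write an orthant indicator as $f=\prod_kf_k(x_k)$. We claim that, for a node $\psi$ at depth $k-1$, the function $\psi f_k\cdots f_d$ lies in a bracket with the following two properties. Its width in $L^1(H)$ is at most $2^{1-L}(L+2)^{d-k}$, and each endpoint is a sum of at most $(L+2)^{d-k}$ distinct descendants of $\psi$.

Let $s$ and $t$ be the nearest multiples of $h$ strictly below and strictly above $\mu(f_k)$, truncated to $[0,1]$. Then $t-s\le2h$ and, by (3.5), $\phi_s\le f_k\le\phi_t$. For $k=d$, the bracket $[\psi\phi_s,\psi\phi_t]$ proves the claim.

For $k<d$, the binary expansion of $s$ expresses $\psi\phi_s$ as a sum of at most $L$ children $\psi'$. The function $\psi(\phi_t-\phi_s)$ is a sum of at most two further children, and has mass at most $2^{1-L}$. Moreover,

$$\sum_{\psi'}\psi'f_{k+1}\cdots f_d\le\psi f_k\cdots f_d\le\sum_{\psi'}\psi'f_{k+1}\cdots f_d+\psi(\phi_t-\phi_s).$$

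The claim follows by downward induction on $k$.

At the root, we obtain a bracket for $f$ whose width in $L^1(P+Q)$ is at most $\varepsilon$ and whose endpoints are sums of at most $A$ distinct nodes. Let $G$ have the coordinates $\sqrt A\,\psi$, one for each node. Assumption 2 then holds with $\Gamma=4^d(d+1)2^LA^2\le CA^3/\varepsilon$. □

### 3.1. Proof of Theorem 1

We have $D_k=v_k(M_{(0,k]}-M)$, where $v_k=(k/n)^{1-\gamma}(1-k/n)^{-\gamma}$. For $k<\tau$, put $r=v_k/v_\tau$. By concavity,

$$r\le(k/\tau)^{1-\gamma}\le1-(1-\gamma)(1-k/\tau).$$

Since the first $\tau$ observations have the same law,

$$D_k-rD_\tau=v_k\big(M_{(0,k]}-M_{(0,\tau]}\big)=v_k(1-k/\tau)\big(Z_{(0,k]}-Z_{(k,\tau]}\big).\tag{3.6}$$

If $N(D_k)\ge N(D_\tau)$, then $(1-r)N(D_\tau)\le N(D_k-rD_\tau)$. As $v_k\le(k/n)^{1-\gamma}/\kappa$, Lemma 1 yields

$$(1-\gamma)\kappa N(D_\tau)\le(k/n)^{1-\gamma}Y_{(0,k]}+Y_{(k,\tau]}+2c_0b.\tag{3.7}$$

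Reversing time gives the corresponding inequality for $k>\tau$.

Let $Y^*$ be the maximum of the following variables and of their counterparts to the right of $\tau$:

$$Y_{(0,\tau]},\qquad\max_{k<\tau}(k/n)^{1-\gamma}Y_{(0,k]},\qquad\max_{k\le\tau-m}Y_{(k,\tau]} .$$

By (3.3),

$$\mathbb E(Y^*)^2\le C\Gamma\sigma^2\Big(n^{-\rho}+\sum_{1\le2^h\le n}(2^h/n)^{2-2\gamma}2^{-h\rho}+\sum_{2^{h+1}>m}2^{-h\rho}\Big)\le C\Gamma\sigma^2(e_n+m^{-\rho}).$$

Suppose that $Y^*<c_0b$ and $N(\Delta)\ge b$. Then

$$N(D_\tau)\ge\theta(1-\theta)N\big(\Delta+Z_{(0,\tau]}-Z_{(\tau,n]}\big)\ge\frac\kappa2(b-4c_0b)\ge\frac{\kappa b}4 .$$

The left side of (3.7) is therefore at least $4c_0b$. Its right side is less than $4c_0b$ when $|k-\tau|\ge m$, so no such $k$ maximizes $N(D_k)$. Markov's inequality for $(Y^*)^2$ completes the proof. □

### 3.2. Proofs of Theorem 2 and Corollary 1

We may take $b=\max_j|\Delta(f_j)|$. Apply Proposition 1 with $\hat f_j=f_j$ and $\beta=1/16$. We have

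$$p^2e^{2p\beta}=(4+2\ln J)^2e^{1/2}J^{1/4}\le CJ .$$

Chebyshev's inequality and a union bound give $\mathbb P(\Omega_\beta^c)\le CJ\sigma^2b^{-2}n^{-\rho}$. This proves Theorem 2.

Two functions $f,f'$ in the same $\varepsilon$-bracket satisfy $|\Delta(f-f')|\le\varepsilon$. Hence $\max_{f\in\mathcal F_\varepsilon}|\Delta(f)|\ge b/2$ whenever $\varepsilon\le b/2$, which proves Corollary 1(i).

For (ii), (3.2) shows that $\|T-\lambda\Delta\|_{\mathcal F}\le\lambda b/2$ outside an event of probability at most $C\Gamma\sigma^2b^{-2}n^{-\rho}$. In that case $\hat\varepsilon\in(\lambda b/16,3\lambda b/8]$. This deterministic interval contains at most three powers of two, all between $\kappa b/16$ and $b/2$. Apply Theorem 2 to each corresponding list and add the bounds. □

### 3.3. Proof of Theorem 3

Let $H^1,\dots,H^d$ be the marginals of $H$, and put $\phi_u(x)=\prod_k\phi^{H^k}_{u_k}(x_k)$. We regard each factor as a function on $\mathbb R^d$.

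We first show that $\hat\phi_u$ tracks $\phi_u$. Fix $u\in(0,1]^d$ and $x>0$, and put $v=\kappa x/(2d)$. Outside an event of probability at most $2d\sigma^2v^{-2}n^{-\rho}$, we have $|Z(\phi^{H^k}_{u_k\pm v})|<v$ for all $k$ and both signs. By (3.5), this implies

$$\phi_{u-v}\le\hat\phi_u\le\phi_{u+v},$$

where $v$ is subtracted from or added to every coordinate. For a shifted coordinate outside $(0,1)$, the required inequality between the factors is trivial. Since $H(|\phi_{u\pm v}-\phi_u|)\le dv$ and $\mathbb EM_I\le H/\kappa$, it follows that

$$|M_I(\hat\phi_u)-\mathbb EM_I(\phi_u)|\le\max_\pm|Z_I(\phi_{u\pm v})|+x/2 .$$

Chebyshev's inequality now gives (3.4) with $\sigma_1=C\sigma$.

Next, put $\beta=1/(16d)$ and $a=\beta\kappa/(6d)$. Let $\Omega$ be the event that $\|Z_I\|_{\mathcal F}\le ab$ for the whole sample and for its two halves. By Lemma 3 and (3.2),

$$\mathbb P(\Omega^c)\le C\sigma^2b^{-3}n^{-\rho}\ln^{3(d-1)}(e/b).\tag{3.8}$$

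On $\Omega$ we have $\|T-\lambda\Delta\|_{\mathcal F}\le2ab\le\lambda b/2$, and so

$$8d/(\lambda b)\le K<48d/(\lambda b).\tag{3.9}$$

At most three powers of two satisfy (3.9). Fix one of them, so that $K$ is now deterministic.

By (3.5), every orthant indicator $f$ satisfies $H(|f-\phi_u|)\le d/K$ for some grid point $u$. By (3.1) and (3.9),

$$|\Delta(f-\phi_u)|\le\frac d{\eta K}\le\frac{3d}{\lambda K}\le\frac{3b}8 .$$

Thus $\max_u|\Delta(\phi_u)|\ge b/2$. Also, (3.5) and the identity $M(\phi^{M^k}_{u_k})=u_k$ give

$$H(|\hat\phi_u-\phi_u|)\le\sum_k\big|H(\phi^{M^k}_{u_k})-u_k\big|=\sum_k\big|Z(\phi^{M^k}_{u_k})\big|\le d\|Z\|_{\mathcal F}.$$

Hence, on $\Omega$ and for all $u$,

$$|T(\hat\phi_u)-\lambda\Delta(\phi_u)|\le2ab+\lambda dab/\kappa\le\beta\lambda b/2 .$$

So $\Omega$ is contained in the event $\Omega_\beta$ of Proposition 1 for this list.

Here $p=4+2d\ln K$, so that $p^2e^{2p\beta}\le p^2e^{1/2}K^{1/4}\le CK\le C/b$. Proposition 1 bounds the probability that $\Omega$ occurs and this list errs by at least $m$ by $C\sigma^2(b^{-2}m^{-\rho}+b^{-3}n^{-\rho})$. Summing over the possible values of $K$ and adding (3.8) proves the theorem. □

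### 3.4. Proof of Theorem 4

The upper bounds in (a) and (b) follow from Theorems 2 and 3. The upper bound in (c) follows from Theorem 1 with $\gamma=0$, $N=\|\cdot\|_{\mathcal F}$ and $\Gamma=2J$.

For the lower bounds, put $\tau_0=\lceil n/4\rceil$ and $\tau_1=\tau_0+2m$. The change-point $\tau$ will be one of these, and $\tau'$ denotes the other. Let $\omega_i=\mathbb 1_{i>\tau'}-\mathbb 1_{i>\tau}$, which vanishes outside $(\tau_0,\tau_1]$. For $0<\alpha\le1/2$, let $\zeta$ take each of the values $\pm1$ with probability $\alpha/2$, and the value $0$ otherwise.

We use Le Cam's two-prior argument. Suppose that, for $k=0,1$, some mixture of admissible laws with change-point $\tau_k$ is at least $(\alpha/2)\Pi$, for a common probability measure $\Pi$. The two events $\{|\check\tau-\tau_k|<m\}$ are disjoint, so one of them has $\Pi$-probability at most $1/2$. Hence

$$R_m\ge\alpha/4.\tag{3.10}$$

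In every construction, the functions $f$ take values in $[0,1]$, and the $X_i$ are independent given some hidden variables. We shall check that the conditional means $\mu_i$ of $f(X_i)$ satisfy

$$|\operatorname{cov}(\mu_i,\mu_{i'})|\le\tfrac14n^{-\rho}+\tfrac14(2m)^{-\rho}|\omega_i\omega_{i'}|\quad\text{for all }i,i'.\tag{3.11}$$

This implies Assumption 1, because

$$\mathbb EZ_I(f)^2\le\frac1{4|I|}+\frac{n^{-\rho}}4+\frac{(2m)^{-\rho}}4\min\Big(1,\frac{2m}{|I|}\Big)^2\le|I|^{-\rho}.$$

It also gives $|\operatorname{cov}(f(X_i),f(X_{i'}))|\le|i-i'|^{-\rho}$ for $i\ne i'$. Each nonconstant $f(X_i)$ below has variance at least $1/16$, which justifies Remark 1.

*Parts (a) and (b).* We choose a probability measure $U$ and signed measures $\nu_1,\dots,\nu_K$ of total mass zero.

- For (a), let $K=J$, let $U$ be uniform on $\{0,1\}^J$, and let $\nu_j(dx)=2b(2x_j-1)U(dx)$.
- For (b), let $K=\lfloor1/(16b)\rfloor$. Let $U$ put mass $1/4$ on each of $0$ and $2K+1$, and mass $1/(4K)$ on each of $1,\dots,2K$. Let $\nu_j=b(\delta_{2j-1}-\delta_{2j})$. For $d>1$, append constant coordinates.

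In both cases $|\nu_j|\le U/4$ and $\|\nu_j\|_{\mathcal F}=b$. Each $f\in\mathcal F$ has $\nu_j(f)\ne0$ for at most one $j$.

First, given $\zeta$, let $X_i$ have the law

$$U+(\mathbb 1_{i>\tau}+\zeta\omega_i)\nu_1 .$$

Since $\mathbb E\zeta=0$, (2.1) holds with $P=U$ and $Q=U+\nu_1$. The left side of (3.11) is at most $\alpha b^2|\omega_i\omega_{i'}|$, so we may take $\alpha=\min\{1/2,\,1/(4b^2(2m)^\rho)\}$. The conditional law for $\tau=\tau_0$, $\zeta=1$ equals that for $\tau=\tau_1$, $\zeta=0$. Thus (3.10) applies.

Second, fix $j\le K$, and let $j'$ be uniform on $\{1,\dots,K\}$ and independent of $\zeta$. Given $(\zeta,j')$, let $X_i$ have the law

$$U+\mathbb 1_{i>\tau}\nu_j+\zeta\mathbb 1_{i>\tau'}\nu_{j'} .$$

Now $P=U$ and $Q=U+\nu_j$. The left side of (3.11) is at most $\alpha b^2/K$, so we may take $\alpha=\min\{1/2,\,K/(4b^2n^\rho)\}$. Give $j$ the uniform prior. Conditionally on $\zeta=1$, the resulting mixture is unchanged when $\tau$ and $\tau'$ are exchanged, so (3.10) applies again.

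The larger of these two lower bounds proves (a) and (b).

*Part (c).* Put $K=\lfloor cJ/4\rfloor\ge3$. A law is specified by $\tau$ and by assigning to each coordinate $r\in\mathbb N$ a group $g_r\in\{1,\dots,K\}$ and an integer level $\ell_r\ge0$. We require $\ell_r\ge n$ for some $r$.

The hidden variables are $\zeta$ and an independent uniform group $j'$. Given them, let $\xi_i,A_i,B_i$, $1\le i\le n$, be independent Bernoulli variables with respective means

$$\frac12,\qquad\frac{1+\mathbb 1_{i>\tau}}3,\qquad\frac{1+\mathbb 1_{i>\tau}+\zeta\omega_i}3 .$$

Put $\ell_r'=\ell_r+\mathbb 1_{g_r=j'}$ and $a_r=\min(1,\ell'_r/n)$, and define

$$X_i(r)=\frac{\xi_i}2+3ba_r\big(A_i\mathbb 1_{g_r\ne j'}+B_i\mathbb 1_{g_r=j'}\big)\in[0,1].$$

We verify that this law belongs to $\mathcal P_J$. Since $\mathbb E\zeta=0$, the law of $(j',\xi_i,A_i,B_i)$ depends only on whether $i>\tau$, so (2.1) holds. The mean of coordinate $r$ changes by $b\,\mathbb Ea_r$, so $\|\Delta\|_{\mathcal F}=b$. Its conditional mean is

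$$\mu_i=\tfrac14+ba_r(1+\mathbb 1_{i>\tau})+ba_r\zeta\omega_i\mathbb 1_{g_r=j'} .$$

The terms containing $\zeta$ are uncorrelated with the other terms, and $\operatorname{var}(a_r)\le1/(4n^2)$. Therefore

$$|\operatorname{cov}(\mu_i,\mu_{i'})|\le b^2n^{-2}+\alpha b^2K^{-1}|\omega_i\omega_{i'}|,$$

and (3.11) holds with $\alpha=\min\{1/2,\,K/(4b^2(2m)^\rho)\}$.

To obtain the brackets, classify the coordinates by $g_r$ and by $\lfloor3\min(1,\ell_r/n)/c\rfloor$. There are at most $4K/c\le J$ classes. For each nonempty class, let $l$ and $u$ be the pointwise infimum and supremum of its coordinate maps. Within a group, $X_i(r)$ is a nondecreasing function of $\min(\ell_r,n)$. Hence $l$ and $u$ agree almost surely with two fixed coordinate maps, and they satisfy (2.2). Within a class, the $a_r$ differ by at most $c/3$, so

$$(P+Q)(u-l)\le3b\cdot\frac c3\cdot\Big(\frac13+\frac23\Big)=cb .$$

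It remains to choose the prior. Take all $g_r$ and $\ell_r$ independent, with $g_r$ uniform and

$$\mathbb P(\ell_r=\ell)=(1-q)q^\ell,\qquad q=1/(K-1).$$

Almost surely some level is at least $n$. Give coordinate $r$ the label $0$ if $\ell_r'=0$. Otherwise, give it the label $(\mathsf A,\ell_r')$ if $g_r\ne j'$, and $(\mathsf B,\ell'_r)$ if $g_r=j'$. Given $j'$, the labels are independent and identically distributed, with a law that does not depend on $j'$. They are independent of $(\zeta,\xi,A,B)$. For every $\ell\ge1$, the labels $(\mathsf A,\ell)$ and $(\mathsf B,\ell)$ are equally likely, since

$$\frac{K-1}K(1-q)q^\ell=\frac1K(1-q)q^{\ell-1}.$$

The data are a function of the labels and of the sequences $\xi,A,B$. This function is unchanged if we exchange both the letters $\mathsf A,\mathsf B$ and the sequences $A,B$. Given $\zeta=1$, the mean of $A_i$ moves from $1/3$ to $2/3$ at $\tau$, and that of $B_i$ does so at $\tau'$. Hence the mixture law of the data given $\zeta=1$ is the same for $\tau=\tau_0$ and $\tau=\tau_1$. Inequality (3.10) proves (c). □

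### 3.5. Proof of Theorem 5

Use $K$, $U$ and $\nu_j$ from the proof of Theorem 4(b), and set

$$m=\Big\lfloor\frac12\Big(\frac K{4b^2}\Big)^{1/\rho}\Big\rfloor,\qquad v=\Big(\frac K{4b^2n^\rho}\Big)^{1/2}.$$

Then $m\asymp b^{-3/\rho}=o(n)$ and $v\to0$. Take $\tau=\tau_0$ and $\tau'=\tau_1$, so that $\tau<\tau'\le n/2$ for large $n$. Let $\zeta_1,\zeta_2$ be uniform signs and let $j'$ be uniform on $\{1,\dots,K\}$, all independent. Given these, let the $X_i$ be independent with laws

$$U+\mathbb 1_{i>\tau}\sum_{j=1}^K\nu_j+\big(\zeta_1\omega_i+\zeta_2v\mathbb 1_{i>\tau'}\big)\nu_{j'} .$$

These are probability measures once $v\le1$, because the $\nu_j$ have disjoint supports and their coefficients lie in $[0,2]$. Condition (2.1) holds with $\|\Delta\|_{\mathcal F}=b$. The left side of (3.11) is at most $b^2K^{-1}(|\omega_i\omega_{i'}|+v^2)$, so (3.11) holds as well.

Condition on $j'$ and on the event $\zeta_1=\zeta_2=1$, which has probability $1/4$. The mean of $f^*=\mathbb 1_{(-\infty,2j'-1]}$ now has a single jump, of size $(1+v)b$, at $\tau'$. Every half-line indicator $f$ that differs from $f^*$ on the support of $U$ has a single jump, of size $b$ or $0$, at $\tau$. Taking expectations in (3.6) and in its time reversal shows that $|\mathbb ED_k(f)|$ is largest at $k=\tau$ for such $f$. Since $n/4\le\tau<\tau'\le n/2$,

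$$|\mathbb ED_{\tau'}(f^*)|-\max_{k,\,f\ne f^*}|\mathbb ED_k(f)|\ge\frac3{16}vb\ge\frac3{32}n^{-\rho/2}.$$

The squared coefficients of the $f(X_i)$ in $D_k(f)$ sum to

$$n^{-1}\big[(k/n)(1-k/n)\big]^{1-2\gamma}\le C(n^{-1}+n^{2\gamma-2}).$$

Hoeffding's inequality, with a union bound over $k$ and the $2K+3\le n$ distinct indicators, gives

$$\max_{k,f}|D_k(f)-\mathbb ED_k(f)|=O_p\big((n^{-1/2}+n^{\gamma-1})\sqrt{\ln n}\big)=o_p(n^{-\rho/2}).$$

With conditional probability tending to one, $\hat\tau$ is therefore the first maximizer of $|D_k(f^*)|$.

Finally, apply Theorem 1 to the conditionally independent sequence $f^*(X_i)$, whose change-point is $\tau'$, with the identity as the only function and $\Gamma=1$. That maximizer is within distance less than $m$ of $\tau'$, except with probability at most $Cb^{-2}m^{-\rho}=O(b)$. All these bounds are uniform in $j'$. Since $\tau'-\tau=2m$, we conclude that $\liminf\mathbb P(|\hat\tau-\tau|\ge m)\ge1/4$. □
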